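# The Price of Sequential Decoding in Interactive Lossless Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interactive source coding scheme of Rey Vega, Piantanida and Hero, a node decodes all earlier common descriptions before it produces its own. We determine what this rule costs when every node must recover every source losslessly. For three nodes it costs nothing: two rounds of their inner bound give the whole optimal region, although this problem was their example of suboptimality. For more nodes we study the single-letter scheme with common descriptions only. Its worst-case ratio to the optimal sum rate, over all finite sources and all numbers of nodes, is exactly 3/2. Two rounds in a suitable order always achieve this factor. Conversely, there are $M$ sources with four-letter alphabets that can be exchanged with $2+o(1)$ bits, while the scheme needs $3-o(1)$ bits for every speaking order and every number of rounds. When private descriptions are also allowed, a strict gap remains for an explicit source with four nodes.

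## I. Introduction

### A. Motivation and related works

For two terminals, interactive source coding is solved by a single coding tree: each terminal decodes the last description and then adds its own [2]. The same principle is optimal for function computation [3], [4]. Rey Vega, Piantanida and Hero [1] carried it to three terminals sharing a broadcast link. Their *super-binning* lets a speaker's bin index also help a listener that is still missing an earlier description. They sketch an extension to $M$ nodes in [1, Remark 5].

The natural test for such a scheme is lossless exchange, or *omniscience*. Its optimal region was found by Csiszár and Narayan [5], with joint decoding at the end of the communication. In [1, Sec. VI-B] the inner bound is evaluated for one choice of auxiliary variables and gives a smaller region. The authors conclude that the bound is not tight for this problem, and attribute the loss to the sequential structure.

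The closest earlier results do not measure this loss. Source splitting attains the Slepian–Wolf region by successive decoding [6], [7], but there is one decoder and the order is chosen for it. Successive omniscience [8] and recursive data exchange [9] attain the optimal sum rate in stages, but a node may transmit before it has decoded what it has heard. Our converse is related to the non-extractability of mutual information in well-mixing graphs [10], [11], which was used in [12] to bound the length of one-shot key agreement protocols. Here we must bound an information cost, for protocols of arbitrary length whose listener changes from turn to turn.

### B. Main contributions

**Three nodes.** The inner bound of [1] is tight for lossless exchange as soon as two rounds are used. The loss observed there comes from using one round.

**More than three nodes.** From four nodes on there are sources with a loss that no amount of interaction removes. For common descriptions we find its exact worst-case size.

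| Nodes | Descriptions | Rounds | Result |
|---|---|---|---|
| 3 | as in [1] | at least 2 | optimal region (Theorem 1) |
| any number | common | 1 | worst-case factor 2 (Corollary 1) |
| any number | common | at least 2, or unlimited | worst-case factor 3/2 (Theorems 2, 3) |
| 4 | common and private | unlimited | strict gap (Theorem 4) |

Section II defines the schemes. Section III treats three nodes and Section IV larger networks. Section V discusses the scope of the results and Section VI concludes. Two information-cost bounds are proved in the appendices.

*Notation.* Alphabets are finite and logarithms are binary. We write $X=(X_1,\dots,X_M)$, $X_A=(X_j)_{j\in A}$, $U^t=(U_1,\dots,U_t)$ and $A+j=A\cup\{j\}$. We put $f(A)=H(X|X_A)$ and $f(j)=f(\{j\})$.

## II. Problem Formulation

Node $j$ observes component $X_j$ of a discrete memoryless source and must recover all components. By [5] (see also [1, Theorem 8]), the optimal region is

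$$\mathcal R_{CO}=\Big\{R:\ \sum_{j\notin A}R_j\ge f(A)\ \text{ for all } \emptyset\ne A\subsetneq[1:M]\Big\}.\tag{1}$$

Its least sum rate is denoted by $R_{CO}$. Note that $f(j)\le R_{CO}$ for every $j$.

**Definition 1 (Protocol).** A protocol consists of a schedule of speakers $i_1,\dots,i_T$ and descriptions $U_1,\dots,U_T$ such that $U_t-(X_{i_t},U^{t-1})-X$ is a Markov chain. In turn $t$, node $j$ *learns*

$$a_{t,j}=I(U_t;X|X_jU^{t-1})=H(X|X_jU^{t-1})-H(X|X_jU^t).$$

**Definition 2 (Sequential scheme).** Give turn $t$ a rate $r_t\ge0$. Node $j$ is *up to date at time $t$* if

$$\sum_{v=s}^t r_v\ \ge\ \sum_{v=s}^t a_{v,j}\qquad\text{for all } s\in[1:t].\tag{2}$$

A protocol with rates is a sequential scheme if

1. node $i_{t+1}$ is up to date at time $t$, for each $t<T$;
2. every node $j$ is up to date at time $T$, and $H(X|X_jU^T)=0$.

The rate of a node is the total rate of its turns. Let $S_K$ be the infimum of $\sum_t r_t$ over schemes consisting of $K$ rounds in one cyclic order, which may depend on the source. Let $S_\infty$ be the infimum over all finite schedules.

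**Remark 1.** Condition (2) is the decoding condition for super-binning. Each speaker bins the whole path in the coding tree, so a false path that branches off at turn $s$ is tested by the bin indices $s,\dots,t$.

**Remark 2.** We have $a_{t,i_t}=0$ and $a_{t,j}\le I(U_t;X|U^{t-1})$. Once a node is up to date at time $t_0$, only $s>t_0$ needs to be checked at later times. Hence a scheme can be padded at either end with constant descriptions of rate zero, and $S_1\ge S_2\ge\dots\ge S_\infty$. Schemes with the same schedule can be time-shared by placing an independent variable in $U_1$.

**Remark 3.** For the schedule $1,2,3,1,2,3,\dots$ only intervals of one or two turns remain in (2). These are exactly the constraints of [1, Theorem 1] with constant private descriptions. They include the last decoding step of node 2, which [1] places in round $K+1$.

A speaker *reveals* if its description is its own source. It *reveals on an event* of the time-sharing variable if it does so on that event and sends a constant otherwise.

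## III. Tightness of the Inner Bound for Three Nodes

**Theorem 1.** *For every source with three components and every $K\ge2$, the inner bound of [1, Theorem 1] at zero Hamming distortions equals $\mathcal R_{CO}$. For $K=1$ and a source of full support, all points of that bound satisfy $R_1\ge H(X_1|X_2)$. It is then strictly smaller whenever $I(X_1;X_3|X_2)>0$.*

*Proof.* The cut-set bound gives one inclusion. For the other, let $\{i,j,k\}=\{1,2,3\}$ and put

$$p_i=H(X_i|X_jX_k),\qquad c_{ij}=I(X_i;X_j|X_k),\qquad R_i=p_i+z_i .$$

Then (1) reads $z_i\ge0$, $z_i+z_j\ge c_{ij}$. Rates can always be increased, so by Remarks 2 and 3 it suffices to attain the vertices with the schedule $123123$. This schedule contains $1231$, $2312$ and $3123$ as consecutive turns, so we may rotate the labels.

Suppose some $z_i$ is zero, say $z_3$. Then $R_1\ge p_1+c_{13}=H(X_1|X_2)$. Let nodes 1, 2, 3 reveal in turn at rates $R_1,R_2,R_3$. Node 2 is up to date at time 1, and the other conditions are among the inequalities (1).

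At any other vertex all $z_i$ are positive and $z_i+z_j=c_{ij}$ for all pairs. Rotate so that $z_2\ge z_3$, and put $x=z_1/(z_1+z_3)$. Node 1 reveals on an event of probability $x$. Then nodes 2, 3 and 1 reveal, with the following rates.

| $t$ | $i_t$ | $r_t$ | $a_{t,1}$ | $a_{t,2}$ | $a_{t,3}$ |
|---|---|---|---|---|---|
| 1 | 1 | $xp_1+z_1$ | $0$ | $x(p_1+c_{13})$ | $x(p_1+c_{12})$ |
| 2 | 2 | $p_2+z_2$ | $p_2+c_{23}$ | $0$ | $p_2+(1-x)c_{12}$ |
| 3 | 3 | $p_3+z_3$ | $p_3$ | $p_3+(1-x)c_{13}$ | $0$ |
| 4 | 1 | $(1-x)p_1$ | $0$ | $(1-x)p_1$ | $(1-x)p_1$ |

We check (2) for each node.

- Node 2: $r_t=a_{t,2}$ for $t=1,3,4$, because $xc_{13}=z_1$ and $(1-x)c_{13}=z_3$.
- Node 1: $r_3\ge a_{3,1}$ and $r_2+r_3=a_{2,1}+a_{3,1}$.
- Node 3: $r_1+r_2=a_{1,3}+a_{2,3}$ and $r_4=a_{4,3}$. The remaining condition $r_2\ge a_{2,3}$ reads $z_2(z_1+z_3)\ge z_3(z_1+z_2)$, which holds since $z_2\ge z_3$.

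Now let $K=1$ and, in the notation of [1], put $V=(U_{1\to23,1},U_{1\to2,1})$. By the Markov chains of that theorem, the arguments of the reconstruction map $g_{21}$ are independent of $X_1$ given $(V,X_2,X_3)$. If two values of $X_1$ were compatible with one value of $V$, full support would make both compatible with the same argument of $g_{21}$. Thus $V$ determines $X_1$. Adding the constraints on $R^{(1)}_{1\to23}$ and $R^{(1)}_{1\to2}$ gives $R_1\ge I(X_1;V|X_2)=H(X_1|X_2)$. ∎

## IV. New Results for More Than Three Nodes

### A. Two rounds achieve the factor 3/2

**Theorem 2.** *For every $M$ and every source, $S_2\le\frac32R_{CO}$.*

*Proof.* The case $R_{CO}=0$ is trivial, so scale all entropies and rates to make $R_{CO}=1$. Call a nonempty proper set $A$ *isolated* if $H(X_j|X_A)>1/2$ for all $j\notin A$.

*1) Some node lies in no isolated set.* Call this node 1. Order the others greedily, in the manner of the orderings in [13]: with $A_t=[1:t]$, node $t+1$ maximizes $f(A_t+j)$ over $j\notin A_t$. Since $A_t$ is not isolated, $f(A_t)-f(A_{t+1})\le1/2$ for $1\le t<M$.

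The nodes reveal in this order. Their cumulative rates are the nondecreasing sequence

$$\rho_0=0,\qquad \rho_t=1-f(A_{t+1})\quad(1\le t<M),\qquad \rho_M=3/2 .$$

Condition (2) says that $\rho_s+f(A_s+j)\le\rho_t+f(A_t+j)$ for $0\le s<t$. For $j=t+1$ the right side is 1. The left side is at most 1 by the greedy choice, or by $f(j)\le 1$ if $s=0$. For $t=M$ the right side is $3/2$. The left side is at most 1 if $s=0$, and at most $1-f(A_{s+1})+f(A_s)\le3/2$ otherwise. So $S_1\le3/2$.

From now on, assume that every node lies in an isolated set.

*2) The isolated sets form a partition.* Suppose that distinct isolated sets $A,A'$ share a node $i$. We may assume that there is $j\in A'\setminus A$. Taking $j'\notin A'$ gives

$$f(i)\ge H(X_j|X_i)+H(X_{j'}|X_iX_j)\ge H(X_j|X_A)+H(X_{j'}|X_{A'})>1,$$

which is impossible.

Give each part the weight $u(A)=1-f(A)<1/2$. An optimal point of (1) has $\sum_{j\in A}R_j\le u(A)$. Hence the weights are nonnegative and sum to at least 1, and there are at least three parts. Moreover,

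$$f(A+j)\le\tfrac12-u(A)\quad(j\notin A),\qquad H(X_A|X_j)\le u(A)\quad(j\in A).\tag{3}$$

*3) Choice of parts.* Let $B_1$ be a part of largest weight $u_1$. We claim that there is a family of $k+1\ge2$ parts, including $B_1$, such that every ordering $B_1,\dots,B_{k+1}$ of it that starts with $B_1$ satisfies

$$\sum_{c\le k}u_c\ge\frac12,\qquad \sum_{c\le k}\min\{u_{k+1},\tfrac12-u_c\}\le\frac k4,\tag{4}$$

where $u_c=u(B_c)$. Call a part other than $B_1$ *large* if its weight is at least $1/2-u_1$.

If there are at least two large parts, take two of them together with $B_1$. Then $k=2$ and $u_1+u_2\ge1/2$, which gives both inequalities.

Otherwise take all parts except the large one, if it exists. Their total weight is at least $1-u_1$, and $u_{k+1}<1/2-u_1$. This gives the first inequality. The second follows from $u_{k+1}\le\min\{u_1,1/2-u_1\}\le1/4$.

We order the family greedily. Put

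$$g_a(B)=\frac1k\sum_{c\le a}f(B_c\cup B),\qquad g_0=0,$$

and for $a\ge1$ let $B_{a+1}$ maximize $g_a$ among the unused parts of the family. Thus

$$g_s(B_{s+1})\ge g_s(B_b)\qquad(0\le s<b\le k+1).\tag{5}$$

*4) The scheme.* The cyclic order lists the members of $B_1,\dots,B_{k+1}$ and then the remaining nodes. Let the time-sharing variable $Z$ be uniform on $[1:k]$.

- In block $a\le k$, the members of $B_a$ reveal on $\{Z=a\}$.
- In block $k+1$, the members of $B_{k+1}$ reveal.
- In the *tail*, which is the rest of the first round and all of the second, every speaker reveals.

The cumulative rate at the end of block $a$ is

$$\rho_a=\frac ak-g_a(B_{a+1})\quad(0\le a\le k),\qquad \rho_{k+1}=\rho_k+\frac12 .$$

Each turn of the tail, and each turn of a block except its first, gets the *full rate* $I(U_t;X|U^{t-1})$. This is at least what any node learns in that turn. The first turn of a block gets the rest of the block's rate. The tail costs $g_k(B_{k+1})$, so the sum rate is exactly $3/2$.

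*5) Decoding inside a block.* Let $\lambda_a$ be the most that a member of $B_a$ learns during block $a$. For $a\le k$, (3) gives $\lambda_a\le u_a/k$. By (5) and (3),

$$\rho_a-\rho_{a-1}\ge\frac{1-f(B_a\cup B_{a+1})}{k}\ge\frac{1/2+u_a}{k}\ge2\lambda_a .$$

For the last block, (3) and (4) give

$$\lambda_{k+1}=\max_{j\in B_{k+1}}\frac1k\sum_{c\le k}H(X_{B_{k+1}}|X_jX_{B_c})\le\frac14 .$$

So every block has rate at least $2\lambda_a$. The full rates in a block add up to what its first speaker learns there, which is at most $\lambda_a$. The first turn therefore has rate at least $\lambda_a$. In particular all rates are nonnegative, and a member that is up to date when its block starts stays so throughout the block.

*6) Decoding between blocks.* We check (2) at the end of a block. An interval that starts after the first turn of a block begins with turns at full rate. It is therefore enough to consider unions of whole blocks. After block $s\le k$, the uncertainty of node $j$ is

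$$e_s(j)=\frac1k\sum_{c\le s}f(B_c+j)+\frac{k-s}{k}f(j).$$

Let $j\in B_{a+1}$ and $s<a\le k$. Using $f(j)\le1$, the monotonicity of $f$, and then (5),

$$e_s(j)-e_a(j)\le\frac{a-s}{k}-g_a(B_{a+1})+g_s(B_{a+1})\le\rho_a-\rho_s .$$

So the members of each block are up to date when it starts.

Finally, for any node $j$ and $0\le s\le k$,

$$\begin{aligned}\rho_{k+1}-\rho_s-e_s(j)&\overset{(a)}\ge\frac12-\frac1k\Big[\sum_{c\le s}f(B_c+j)+\sum_{s<c\le k}f(B_c\cup B_{k+1})\Big]\\&\overset{(b)}\ge\frac12-\frac1k\Big[\frac12+\sum_{c\le k}\big(\tfrac12-u_c\big)\Big]\overset{(c)}\ge0,\end{aligned}$$

where

- step (a) uses (5) and $f(j)\le1$;
- step (b) uses (3), except for at most one $c$ with $j\in B_c$, whose term is $1-u_c$;
- step (c) uses (4).

Hence all nodes are up to date after block $k+1$, and they remain so in the tail. ∎

### B. No schedule beats the factor 3/2

We mix two sources. One needs traffic across a cut. The other needs almost none, unless a single node on the far side must follow the conversation.

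Let $M=2m$, and split the nodes into the halves $[1:m]$ and $[m+1:M]$. Fix a code $\mathcal C$ of length $M$ over an alphabet of size $q$. Node $j$ observes $X_j=(Q,Y_j)$, where $Q$ is a common bit with $\Pr\{Q=1\}=\alpha$.

- Given $Q=0$, we have $Y_j=W_1$ on the first half and $Y_j=W_2$ on the second, where $W_1,W_2$ are independent uniform letters.
- Given $Q=1$, the vector $Y$ is uniform on $\mathcal C$.

For $Y$ uniform on $\mathcal C$, define

$$\Lambda(\mathcal C)=\inf\sum_t I(U_t;Y|Y_{j(t)}U^{t-1}).\tag{6}$$

The infimum is over all protocols for $Y$ with $H(Y|U^T)=0$ and all choices of listeners $j(t)\ne i_t$.

Cut a schedule into maximal runs of speakers from the same half. The *next listener* of a turn is the first speaker of the following run. For the last run it is a fixed node of the other half.

**Lemma 1.** *For every protocol for this source, with $j(t)$ the next listener,*

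$$\sum_t a_{t,j(t)}+H(X|X_1U^T)+H(X|X_MU^T)\ \ge\ 2(1-\alpha)\log q+\alpha\Lambda(\mathcal C).$$

*Proof.* Append turns in which the first half reveals, with listener $M$, and then the second half reveals, with listener 1. This adds at most the two entropy terms to the sum. The descriptions now determine $X$, and each listener lies in the half opposite to the speaker.

Every node knows $Q$, so the sum splits according to its value. Given $Q=1$ it is at least $\Lambda(\mathcal C)$. Given $Q=0$, a node learns nothing from its own half. By the chain rule the sum is then $H(W_1|W_2)+H(W_2|W_1)=2\log q$. ∎

**Lemma 2.** *For all sufficiently large $M=2m$ there is a code $\mathcal C\subset\{0,1\}^M$ of size $2^m$ such that*

1. *at most $L=2M^2$ codewords agree with any given pattern on either half;*
2. $\Lambda(\mathcal C)\ge m-52\log M-3$.

The proof is in Appendix A. Either half nearly knows the codeword. Yet, apart from $O(\log M)$ bits, the side information of individual listeners is useless, however they are chosen.

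**Theorem 3.** *For all sufficiently large even $M$ there is a source with four-letter alphabets such that*

$$R_{CO}\le2+O\Big(\frac{\log M}{M}\Big),\qquad S_\infty\ge3-O\Big(\frac{\log M}{M}\Big).$$

*Proof.* Use the code of Lemma 2 and $\alpha=1/(m+1)$, so that $1-\alpha=\alpha m$. In a sequential scheme the next listener is up to date at the end of each run. Therefore

$$\sum_t r_t\ge\sum_t a_{t,j(t)}.\tag{7}$$

The entropy terms of Lemma 1 vanish, and we obtain $S_\infty\ge\alpha(3m-52\log M-3)$.

To bound $R_{CO}$, give every node the rate $\alpha(1+(\log L)/m)$. If $A$ meets both halves, then $f(A)\le\alpha(M-|A|)$, since each missing coordinate is one bit. If $A$ lies within one half, then

$$f(A)\le(1-\alpha)+\alpha(m-|A|+\log L)=\alpha(M-|A|+\log L),$$

and $M-|A|\ge m$. In both cases (1) holds. Hence $R_{CO}\le\alpha(2m+2\log L)$. ∎

**Corollary 1.** *Over all $M$ and all sources with $R_{CO}>0$,*

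$$\sup\frac{S_1}{R_{CO}}=2,\qquad\sup\frac{S_K}{R_{CO}}=\frac32\quad(2\le K\le\infty).$$

*Proof.* The second statement follows from Theorems 2 and 3. For the first, let the nodes reveal in order, with $r_1=\max_jH(X_1|X_j)$ and full rates afterwards. The sum rate is $r_1+f(1)\le2R_{CO}$.

Conversely, take a source of full support and a one-round scheme. As in Theorem 1, $U_1$ must determine $X_{i_1}$, so $r_1\ge H(X_{i_1}|X_{i_2})$. Condition (2) for node $i_1$ at the end gives $r_2+\dots+r_M\ge f(i_1)$.

Let such sources tend to $X_j=W_1+\beta_jW_2$, with $W_1,W_2$ independent and uniform on a field of size $q\ge M$, and distinct $\beta_j$. The lower bound tends to $2\log q$ for every order. The value $R_{CO}$ is continuous in the source and tends to $\frac M{M-1}\log q$. Now let $M\to\infty$. ∎

### C. Four nodes with private descriptions

No formulas are given in [1] for the private layers when $M>3$. We therefore use only necessary conditions that express its decoding rule: at each turn, a node decodes the pending common descriptions before the pending private ones.

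**Definition 3 (Layered scheme).** Besides $U_t$, a speaker may produce private descriptions, each addressed to at most $M-2$ other nodes. Let $P_j$ be the total private rate addressed to node $j$. Let $V_{j,t}$ denote the private descriptions that $j$ has produced or decoded in its turns before $t$, and put $a'_{t,j}=I(U_t;X|X_jU^{t-1}V_{j,t})$. We require that

1. given $(X_{i_t},U^{t-1})$, the description $U_t$ is independent of the pair formed by $X$ and all earlier private descriptions;
2. the up-to-date conditions of Definition 2 hold with $a'$ in place of $a$;
3. $P_j+\sum_ta'_{t,j}\ge f(j)$ for every $j$.

For $M=3$ and zero distortions, [1, Theorem 1] implies all three conditions. The third follows by adding the private sum-rate constraints of node $j$ and using the chain rule.

**Lemma 3.** *The code $\mathcal C_4=\{(y,z,y+z,y-z):y,z\in\mathbb F_3\}$ has $\Lambda(\mathcal C_4)\ge1/150$.*

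The proof is in Appendix B. We have not optimized the constant.

**Theorem 4.** *Take the four-node source of Section IV-B with code $\mathcal C_4$ and $\alpha=1/3$. Every layered scheme, with any finite schedule, has sum rate at least $R_{CO}+1/1800$.*

*Proof.* Here $f$ equals $\log3$ on single nodes, $\frac23\log3$ on each half, and zero on sets that meet both halves. Equal rates $\frac13\log3$ satisfy (1), and adding the four single-node constraints shows that they are optimal. So $R_{CO}=\frac43\log3$.

Let $R_c$ and $R_p$ be the total common and private rates. Then $\sum_jP_j\le2R_p$. Condition 1 gives $a'_{t,j}\le a_{t,j}$, and condition 3 can be rewritten as

$$\sum_t(a_{t,j}-a'_{t,j})+H(X|X_jU^T)\le P_j .$$

Inequality (7) holds with $a'$ in place of $a$. Combining these facts with Lemmas 1 and 3 gives

$$R_c+2R_p\ge R_{CO}+\tfrac1{450}.\tag{8}$$

Next, cut the schedule at the turns of node $j$. Condition 2 gives $\sum_{t:\,i_t\ne j}r_t\ge\sum_ta'_{t,j}$. Add $P_j$, use condition 3, and sum over $j$:

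$$3R_c+2R_p\ge4\log3=3R_{CO}.\tag{9}$$

Adding (8) and (9) gives the claim. ∎

## V. Discussion

The source of Theorem 3 has $H(X)=3+O((\log M)/M)$. Sequential schemes thus save almost nothing over the joint entropy. Joint decoding saves $H(X)-R_{CO}\ge1-o(1)$ bits, and this saving is the secret key capacity [5].

The lower bounds concern the single-letter region, which is the form in which the inner bound of [1] is stated. They do not apply to descriptions defined on long blocks of source symbols. The lower bound 3/2 is proved for common descriptions only. With private layers the upper bound 3/2 still holds, and Theorem 4 shows that the worst-case factor exceeds 1. We do not determine that factor, nor the exact factor for a fixed $M\ge4$.

## VI. Summary

For lossless exchange, decoding before speaking is free for three nodes and can be strictly costly for four. With common descriptions, a second round lowers the worst-case sum-rate factor from 2 to 3/2. Neither further rounds nor other schedules lower it again.

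## Appendix A: Proof of Lemma 2

A random code makes the marginal entropies large under any posterior that is not concentrated on a short list. We stop the protocol when $Y$ is almost, but not quite, determined. The stopping rule depends on $Y$, so announcing it leaks information. We keep the leak to $O(\log M)$ bits, whatever the number of turns, by stopping only at polynomially many checkpoints.

### A. Code generation

A *threshold set* has the form $\{y\in\{0,1\}^M:\sum_kw_ky_k\ge w_0\}$. For $M\ge2$ there are at most $2^{M^2}$ such sets [14].

Keep each point of the cube independently with probability $2^{1-m}$. A threshold set of size at most $2^m$ retains at most 2 points on average. By the Chernoff bound it retains more than $L=2M^2$ points with probability at most $2^{-L}$. By Chebyshev's inequality, at least $2^m$ points are kept with probability tending to 1. After a union bound and deletion of surplus points, we obtain a code $\mathcal C$ of size $2^m$ such that

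$$\text{every threshold set of size at most }2^m\text{ contains at most }L\text{ codewords.}\tag{10}$$

Subcubes are threshold sets, so part 1 follows.

### B. Checkpoints

Fix a protocol and listeners as in (6). Write

$$\mu_t(y)=\Pr\{Y=y|U^t\},\qquad\mu_{t,k}(b)=\Pr\{Y_k=b|U^t\},$$

$$v_t=\operatorname{Var}\big(\mu_{t,i_t}(1)\,\big|\,U^{t-1}\big),\qquad\kappa_t=\sum_{s\le t}v_s .$$

Each $\mu_{t,k}(1)$ is a martingale in $[0,1]$, so $\mathbb E\kappa_T\le M/4$.

Put $\delta=M^{-2}$ and $N=M^6$. For $0\le n\le N$, let $\tau_n$ be the first $t\ge0$ with $\kappa_t\ge n\delta^2$, or $T$ if there is none. Put $\tau_{N+1}=T$. These are stopping times for the descriptions. We claim that, with probability at least $1-4/M$,

$$\mu_{\tau_n}(Y)\le eM^9\,\mu_{\tau_{n-1}}(Y)\qquad\text{for all }n\in[1:N+1].\tag{11}$$

By Bayes' rule and the Markov chain of Definition 1,

$$\ell_t:=\frac{\mu_t(Y)}{\mu_{t-1}(Y)}=\frac{\mu_{t,i_t}(Y_{i_t})}{\mu_{t-1,i_t}(Y_{i_t})},\qquad\bar\ell_t:=\mathbb E[\ell_t|Y,U^{t-1}]=1+\frac{v_t}{\mu_{t-1,i_t}(Y_{i_t})^2}.$$

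Consider the following events.

- $\mathcal E_1$: $\kappa_T\ge N\delta^2=M^2$. Markov's inequality gives probability at most $1/(4M)$.
- $\mathcal E_2$: $\mu_{t,k}(Y_k)<\delta$ for some $t$ and $k$. For fixed $k$ and $b$, stop when $\mu_{t,k}(b)$ first falls below $\delta$. The probability that this happens and $Y_k=b$ is at most $\delta$. So $\Pr\{\mathcal E_2\}\le2M\delta=2/M$.
- $\mathcal E_3$: $\prod_{\tau_{n-1}<s\le t}(\ell_s/\bar\ell_s)\ge NM$ for some $n\in[1:N]$ and some $t$. For fixed $n$, this product is a nonnegative martingale of mean 1 with respect to $(Y,U^t)$. The maximal inequality and a union bound give $\Pr\{\mathcal E_3\}\le1/M$.

Suppose none of them occurs. Then $\tau_N=\tau_{N+1}$. If $n\le N$ and $\tau_{n-1}<\tau_n$, the $v_s$ with $\tau_{n-1}<s<\tau_n$ add up to less than $\delta^2$. The corresponding $\bar\ell_s$ thus have product at most $e$, and the corresponding $\ell_s$ have product at most $eNM$. Finally $\ell_{\tau_n}\le1/\delta$. This proves (11).

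### C. The stopped protocol

Let $J$ be the least $n$ with $\mu_{\tau_n}(Y)\ge M^{-20}$. It exists because $\mu_T(Y)=1$. For large $M$ we have $J\ge1$, because $\mu_0(Y)=2^{-m}$.

Put $\Omega=(J,U^{\tau_J})$. Given $\Omega$, the vector $Y$ takes at most $M^{20}$ values, so

$$I(Y;\Omega)\ge m-20\log M.\tag{12}$$

Let $\nu_\omega$ be the product of the marginals of $Y$ given $\Omega=\omega$. The set $\{y:\nu_\omega(y)\ge2^{-m}\}$ has at most $2^m$ points. It is a threshold set, as one sees by taking logarithms and replacing $\log 0$ by $-m-1$. By (10), its codewords form a list $\mathcal L(\omega)$ of size at most $L$. For values $\omega$ of probability zero, let the list be empty.

When (11) holds, $\mu_{\tau_J}(Y)\le eM^{-11}$. Also, $\mu_{\tau_n}$ is the conditional law of $Y$ given $U^{\tau_n}$. Hence

$$\begin{aligned}\Pr\{Y\in\mathcal L(\Omega)\}&\le\frac4M+\sum_{n=1}^{N+1}\Pr\big\{Y\in\mathcal L(n,U^{\tau_n}),\ \mu_{\tau_n}(Y)\le eM^{-11}\big\}\\&\le\frac4M+(N+1)LeM^{-11}\le\frac5M .\end{aligned}$$

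It follows that $\sum_kH(Y_k|\Omega)=\mathbb E[-\log\nu_\Omega(Y)]\ge m(1-5/M)=m-5/2$. Since $\sum_kH(Y_k)\le2m$,

$$\sum_kI(Y_k;\Omega)\le m+\tfrac52 .\tag{13}$$

### D. Information cost

Let $\tilde U_t=U_t$ for $t\le\tau_J$, and let $\tilde U_t$ be a blank symbol afterwards. After turn $t$, a genie announces $G_t=J$ if $\tau_J=t$, and $G_t=0$ otherwise. Put $F_t=(\tilde U_1,G_1,\dots,\tilde U_t,G_t)$. Then $F_T$ and $\Omega$ determine each other. Define

$$\xi_t=I(\tilde U_t;Y|F_{t-1}),\qquad\eta_t=I(\tilde U_t;Y_{j(t)}|F_{t-1}).$$

The event $\{\tau_J\ge t\}$ is determined by $(Y,U^{t-1})$. Conditioning on it does not change the channel from $(Y_{i_t},U^{t-1})$ to $U_t$. Therefore $\xi_t=I(\tilde U_t;Y_{i_t}|F_{t-1})$. Since $j(t)\ne i_t$, the chain rule gives

$$\sum_t(\xi_t+\eta_t)\le\sum_kI(Y_k;\Omega).\tag{14}$$

The chain rule also gives

$$I(Y;\Omega)\le\sum_t\xi_t+\sum_tH(G_t|F_{t-1}\tilde U_t)\le\sum_t\xi_t+\log(N+1).\tag{15}$$

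To justify the last step, let $N_t$ be the number of $n\in[1:N+1]$ with $\tau_n\ge t$, so that $N_1=N+1$. Until the stop, predict $G_t$ by giving probability $1/N_t$ to each $n$ with $\tau_n=t$, and probability $N_{t+1}/N_t$ to 0. After the stop, predict 0 with certainty. This rule uses only $(F_{t-1},\tilde U_t)$. On every sample path its probabilities multiply to $1/(N+1)$. Entropy is at most cross-entropy, which proves (15).

Finally,

$$\begin{aligned}\sum_tI(U_t;Y|Y_{j(t)}U^{t-1})&\overset{(a)}\ge\sum_tI\big(U_t;Y\,\big|\,Y_{j(t)},U^{t-1},\mathbb 1\{\tau_J\ge t\}\big)\\&\overset{(b)}\ge\sum_t(\xi_t-\eta_t)\\&\overset{(c)}\ge2I(Y;\Omega)-2\log(N+1)-\sum_kI(Y_k;\Omega)\\&\overset{(d)}\ge m-52\log M-3,\end{aligned}$$

where

- step (a) holds because the indicator is a function of $(Y,U^{t-1})$;
- step (b) keeps only the event $\{\tau_J\ge t\}$, whose contribution is $I(\tilde U_t;Y|Y_{j(t)}F_{t-1})=\xi_t-\eta_t$;
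- step (c) uses (14) and (15);
- step (d) uses (12) and (13). ∎

## Appendix B: Proof of Lemma 3

Let $P$ be uniform on the nine codewords. Under $P$, any two coordinates are independent and uniform. Let $\mu_t$ be the posterior of $Y$ given $U^t$. Let $\tau$ be the first time at which some codeword has posterior below $1/18$. It exists because $\mu_T$ is a point mass.

Fix a history $u^{t-1}$ with $\tau\ge t$. Write $\mu=\mu_{t-1}$, $i=i_t$ and $j=j(t)$, and hold fixed the channel from $Y_i$ to $U=U_t$. We have $\mu=\frac12P+\frac12\mu'$ for some distribution $\mu'$. Since $I(U;Y|Y_j)$ is concave and nonnegative in the law of $Y$,

$$I_\mu(U;Y|Y_j)\ge\tfrac12I_P(U;Y|Y_j)=\tfrac12I_P(U;Y_i).$$

Each value of $Y_i$ has probability at most $2/3$ under $\mu$. With $P_U$ the output law under $P$,

$$I_\mu(U;Y)\le\sum_b\mu(Y_i=b)\,D(P_{U|Y_i=b}\,\|\,P_U)\le2I_P(U;Y_i).$$

Hence $I_\mu(U;Y|Y_j)\ge\frac14I_\mu(U;Y)$. Averaging over histories and summing over $t\le\tau$, the cost in (6) is at least

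$$\tfrac14I(U^\tau;Y)=\tfrac14\,\mathbb E\,D(\mu_\tau\|P)\ge\tfrac14\Big(\tfrac1{18}\log\tfrac12+\tfrac{17}{18}\log\tfrac{17}{16}\Big)>\tfrac1{150}.$$

The first inequality is data processing, applied to the indicator of a codeword whose posterior is below $1/18$. ∎
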